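# The Minimax Cost of Double Robustness for Strain-Specific Vaccine Efficacy When Either the Sequencing Model or the Viral Load Model Is Correct

Claude

*Autonomous unpublished manuscript*

## Abstract

In vaccine trials the infecting strain is often missing, and viral load predicts both the strain and whether it is sequenced. Heng, Sun and Gilbert (2022) state that strain-specific vaccine efficacy in a stratified Cox model can be estimated consistently if either of two working models is correct. One describes the sequencing probability; the other, in the notation of earlier work, describes viral load given the strain. We determine how far this property can hold uniformly.

We assume missingness at random with positivity, bounded time-independent covariates, and working models that can be fitted at the root-$n$ rate. The working viral load densities are linearly independent and include an overlapping, covariate-free specification. Each model alone then permits root-$n$ estimation without smoothness, but no estimator is uniformly consistent over their union. When the baseline hazards are Hölder of order $s$, the minimax error over the union, at a fixed confidence level, has order $n^{-2s}$ for $s<1/4$, $n^{-1/2}(\log n)^{3/4}$ for $s=1/4$, and $n^{-1/2}$ for $s>1/4$. One estimator attains these rates without knowing $s$. For $s>1/4$ and fully specified working models, we also construct uniformly valid Wald intervals, which have the usual augmented inverse probability weighted variance when both models are correct.

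## 1 Introduction

Sieve analysis asks whether vaccine efficacy (VE) depends on the infecting strain. In COVID-19 trials many endpoint cases have no viral sequence, mainly because their viral load is low. Heng, Sun and Gilbert (2022), henceforth HSG, treated viral load as an auxiliary mark. They developed inverse probability weighted (IPW) and augmented IPW (AIPW) estimators for the stratified cause-specific Cox model.

Three nuisance functions appear in this problem: the probability $r$ that a case is sequenced, the distribution $\rho$ of the strain given the mark, and the density $g$ of the mark given the strain. The AIPW estimator that HSG compute uses models for $r$ and $\rho$, and is doubly robust in that pair. Their Theorem 4.3, however, asserts consistency when either $r$ or $g$ is correctly specified, and the text after it asserts asymptotic normality. The preprint does not define $g$. We give it the meaning it has in Sun and Gilbert (2012), where the same property is stated for continuous marks.

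Double robustness in $(r,g)$ would be valuable. A model for $\rho$ has to describe how the circulating strains change over time, which the Cox model leaves unspecified. A model for $g$ describes only the course of an infection. We therefore ask whether any estimator has this property uniformly, as reliable confidence intervals require. Under the conditions summarized in Section 4, the answer has three parts.

First, without smoothness of the baseline hazards it is impossible, although each model alone permits root-$n$ estimation. There is a fixed law with constant hazards and unequal efficacies against which no doubly robust sieve test has power above its level, at any sample size.

Second, for baseline hazards that are Hölder of order $s$, the minimax rate is

$$
\nu_n(s)=\begin{cases} n^{-2s}, & 0\le s<1/4,\\ n^{-1/2}(\log n)^{3/4}, & s=1/4,\\ n^{-1/2}, & 1/4<s\le 1.\end{cases}\tag{1}
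$$

No smoothness of the true sequencing probability or mark density is needed.

Third, for fully specified working models and $s>1/4$, a modified AIPW estimator has all the properties stated by HSG, uniformly. This range includes the regularity of strain frequencies that drift like a diffusion, whose paths are Hölder only of orders below $1/2$.

Among methods for missing causes of failure, Gao and Tsiatis (2005) and Hyun et al. (2012) obtained double robustness in $(r,\rho)$ from the theory of Robins et al. (1994). Hait (2026) studied a cross-fitted version for missing failure indicators. Bakoyannis et al. (2020) relied on a model for $\rho$, and Nevo et al. (2018) modelled auxiliary case covariates. Robins and Rotnitzky (2001) discussed when doubly robust estimating functions exist.

The closest lower bounds are those of Robins and Ritov (1997) and Robins et al. (2009), from whom we take the idea of perturbing two nuisance functions with the same random signs. For a mean with missing responses and one covariate, the latter show that root-$n$ estimation needs the two Hölder exponents to sum to at least $1/2$. Those bounds concern a single model with two unknown nuisance functions. Here neither model is difficult by itself, so the competing laws must lie in different models, and the rate is different.

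Our upper bound uses a quadratic specification test, following Zheng (1996), Ingster and Suslina (2003) and Gretton et al. (2012). A threshold at $1/4$ is familiar from quadratic functionals (Bickel and Ritov, 1988), and exponents like those in (1) occur in testing under metrics dual to smoothness classes (Tang and Yang, 2023). To our knowledge, the minimax rate for double robustness in $(r,g)$ has not been determined before.

Section 2 describes the models and Section 3 the estimators. Section 4 states the lower and upper bounds, and Section 5 gives their consequences for confidence intervals and sieve tests. Section 6 contains a numerical example. Conditions and proofs are in the Appendix.

## 2 Stratified cause-specific hazards and two working models

Follow-up is scaled to $[0,1]$. A subject has a stratum $S\in\{1,\dots,K\}$ and covariates $Z\in\mathbb R^p$, whose first component $Z_1$ indicates vaccination. Let $T$ be the failure time, $V\in\{1,\dots,J\}$ the strain and $A$ the mark. The censoring time $C^*\le1$ is independent of $(T,V,A)$ given $(S,Z)$. Put $X=\min(T,C^*)$, $\delta=I(T\le C^*)$ and $Y(t)=I(X\ge t)$. The cause-specific hazards are

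$$
\lambda_{kj}(t\mid z)=\lambda_{0kj}(t)\exp(\beta_j^Tz).\tag{2}
$$

Write $\beta=(\beta_1,\dots,\beta_J)$ and let $\alpha_j$ be the first component of $\beta_j$, so that $VE_j=1-e^{\alpha_j}$. The integers $J\ge2$, $K$ and $p$ are fixed.

We observe $(S,X,\delta,Z)$ for $n$ independent and identically distributed subjects. For a case we also observe $A$, a sequencing indicator $R$, and $V$ if $R=1$. Let $W=(S,T,Z,A)$. The strain is missing at random:

$$
P(R=1\mid\delta=1,W,V)=r_P(W).
$$

Let $g_{P,j}(W)$ be the density of $A$ given $(S,T,Z)$, $V=j$ and $\delta=1$, with respect to a fixed measure $da$. By Bayes' rule,

$$
\rho_j(W)=P(V=j\mid\delta=1,W)=\frac{\lambda_{0Sj}(T)e^{\beta_j^TZ}g_{P,j}(W)}{\sum_{j'}\lambda_{0Sj'}(T)e^{\beta_{j'}^TZ}g_{P,j'}(W)}.\tag{3}
$$

Thus knowledge of the mark densities determines $\rho$ only up to $\beta$ and the baseline hazards.

Let $\mathcal P_s$, $0\le s\le1$, be the laws that satisfy Condition A in the Appendix with Hölder exponent $s$. The value $s=0$ imposes no smoothness. Given working models $r(W;\psi)$ and $g_j(W;\theta)$, define

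$$
\begin{aligned}
\mathcal R_s&=\{P\in\mathcal P_s:r_P=r(\cdot\,;\psi)\text{ for some }\psi\},\\
\mathcal G_s&=\{P\in\mathcal P_s:g_{P}=g(\cdot\,;\theta)\text{ for some }\theta\}.
\end{aligned}
$$

A doubly robust procedure has to work over $\mathcal U_s=\mathcal R_s\cup\mathcal G_s$. We call the working models *fully specified* if each has a single element.

## 3 Estimation procedures

Let $\mathbb P_n$ denote the sample average, and put

$$
\bar Y_k(t,\beta')=\mathbb P_nI(S=k)Y(t)e^{\beta'^TZ},\qquad
\bar Z_k(t,\beta')=\frac{\mathbb P_nI(S=k)Y(t)e^{\beta'^TZ}Z}{\bar Y_k(t,\beta')}.
$$

Their population versions are $\bar y_k$ and $\bar z_k$. Each estimator below replaces $\Delta_j^0=\delta I(V=j)$ by a bounded observable weight $\Delta_j$ that vanishes when $\delta=0$. Define

$$
U_j(\beta';\Delta)=\mathbb P_n\Delta_j\{Z-\bar Z_S(X,\beta')\}.
$$

Let $\hat\beta_j(\Delta)$ minimize $|U_j(\beta';\Delta)|$ over $|\beta'|\le2M$, where $M$ is the bound in Condition A.

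### 3.1 Estimation under one working model

In Sections 3.1 and 3.2, half of the sample is used to fit the working models, giving $\hat r$ and $\hat g$. We write $n$ for the size of the other half, which affects only constants.

Let $q_j=g_j/\sum_{j'}g_{j'}$, with $q_j=1/J$ where the denominator vanishes. For each $(k,t,z)$ define the matrix $G_{jj'}=\int q_jg_{j'}\,da$ and the vector $h=G^{-1}q$. Then

$$
\int h_jg_{j'}\,da=I(j=j').\tag{4}
$$

This is the usual matrix correction for misclassification. With hats denoting fitted versions, set

$$
\Delta_j^r=\frac{\delta R\,I(V=j)}{\hat r(W)},\qquad \Delta_j^g=\delta\,\hat h_j(W).
$$

The two singly robust estimators are $\hat\beta^r=\hat\beta(\Delta^r)$ and $\hat\beta^g=\hat\beta(\Delta^g)$.

### 3.2 Choosing between the working models

Misspecification of $r$ cannot be detected in every direction. When $g$ is correct, however, (3) restricts the directions that can bias $\hat\beta^r$, and it suffices to test those.

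Put $e_i=\delta_i\{R_i/\hat r(W_i)-1\}$ and, for cases, $y_i=(Z_i,\hat q(W_i))$. Write $t\sim_lt'$ if $t$ and $t'$ lie in the same dyadic interval of length $2^{-l}$. For $0\le l\le L=\lceil2\log_2n\rceil$, let

$$
\hat D_l=\frac{2^l}{n(n-1)}\sum_{i\ne i'}e_ie_{i'}\exp(-|y_i-y_{i'}|)\,I(S_i=S_{i'},\,X_i\sim_lX_{i'}).
$$

Let $\omega_l=1+\min(l,L-l)$. For a threshold $\tau\ge1$, accept the sequencing model if

$$
\hat D_l\le\frac{\tau\omega_l2^{l/2}}n\ \text{ for all }l\le L,\qquad\text{and}\qquad\sum_{l=0}^L2^{-l/2}\hat D_l\le\frac{\tau\sqrt{L+1}}n.\tag{5}
$$

Define $\hat\beta^{\tau}=\hat\beta^r$ if (5) holds, and $\hat\beta^\tau=\hat\beta^g$ otherwise.

### 3.3 Augmented estimation

Suppose that the working models are fully specified. For any weights, define the Breslow-type estimator

$$
\hat\Lambda_{kj}(t)=\mathbb P_n\frac{\Delta_jI(S=k,X\le t)}{\bar Y_k(X,\hat\beta_j(\Delta))}.
$$

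Set aside a pilot sample of size $n_0=\lceil n/\log n\rceil$. On it, compute $\tilde\beta=\hat\beta(\Delta^g)$ and the corresponding $\hat\Lambda_{kj}$. Let $l_0=\lceil(\log_2n)/5\rceil$. On each dyadic interval of length $2^{-l_0}$, let $\tilde\lambda_{kj}$ be $2^{l_0}$ times the increment of $\hat\Lambda_{kj}$, truncated to $[1/M,M]$. Substituting $(\tilde\lambda,\tilde\beta,g)$ in (3) gives $\tilde\rho$, and we put

$$
\Delta_j^A=\delta\left\{\frac{R}{r(W)}I(V=j)+\Big(1-\frac R{r(W)}\Big)\tilde\rho_j(W)\right\}.
$$

Apply (5) to the pilot sample, with $n_0$ in place of $n$ and threshold $\tau=\log n$. On the remaining subjects, use $\Delta=\Delta^A$ if the test accepts and $\Delta=\Delta^g$ otherwise. Call the resulting estimator $\hat\beta^A$.

Its covariance estimator is $\hat\Omega=\hat\Sigma^{-1}(\mathbb P_n\hat\xi\hat\xi^T)\hat\Sigma^{-1}$, computed on the remaining subjects. Here $\hat\Sigma$ is block diagonal with blocks $-\partial U_j/\partial\beta'$ at $\hat\beta_j^A$, and $\hat\xi$ has blocks

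$$
\hat\xi_j=\Delta_j\{Z-\bar Z_S(X,\hat\beta^A_j)\}-\int_0^X\{Z-\bar Z_S(t,\hat\beta^A_j)\}\exp(Z^T\hat\beta_j^A)\,d\hat\Lambda_{Sj}(t).\tag{6}
$$

## 4 Asymptotic properties

We use three conditions, stated precisely in the Appendix.

- Condition A bounds the covariates, coefficients and baseline hazards, and requires positivity and nondegenerate risk sets.
- Condition B requires uniformly linearly independent working mark densities, a working $r$ bounded away from zero, and root-$n$ fitting of whichever model is correct.
- Condition C requires the working models to contain an $r$ bounded away from zero and one, and covariate-free mark densities with $g_1$ and $g_2$ overlapping.

Taken as fully specified, the sequencing and mark distributions in settings (Aux1) and (Aux2) of HSG satisfy B and C.

### 4.1 A lower bound for the union model

Neither model is difficult on its own.

**Theorem 4.1.** *Under Conditions A and B, $\hat\beta^r-\beta=O_P(n^{-1/2})$ uniformly over $\mathcal R_0$, and $\hat\beta^g-\beta=O_P(n^{-1/2})$ uniformly over $\mathcal G_0$.*

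The next theorem shows that a sieve effect under one model can be imitated by laws with no sieve effect under the other.

**Theorem 4.2.** *Assume Conditions A and C, and let $s\in[0,1]$ and $\gamma\in(0,1/2)$. There is $c_0>0$ such that, for all large $n$, there exist*

1. *a law $\bar P\in\mathcal R_s$ with constant baseline hazards and $\alpha_1-\alpha_2\ge c_0\nu_n(s)$, and*
2. *finitely many laws in $\mathcal G_s$ with infinitely differentiable baseline hazards and $\alpha_1=\dots=\alpha_J$,*

*for which the average of the $n$-sample observed-data distributions in 2 is at total variation distance less than $1-2\gamma$ from $\bar P^n$. Consequently, every estimator $\hat d$ satisfies*

$$
\sup_{P\in\mathcal U_s}P\{|\hat d-(\alpha_1-\alpha_2)|\ge c_0\nu_n(s)/2\}>\gamma.
$$

*For $s=0$, the law $\bar P$ can be chosen independently of $n$, and the distance can be made arbitrarily small for every $n$.*

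The theorem holds even when both working models are fully specified. It concerns uniform performance and does not exclude convergence at each fixed law.

The contrast with double robustness in $(r,\rho)$ is sharp. With fully specified working $r$ and $\rho$, the AIPW weights are unbiased if either is correct, and Lemma 1 below gives a uniform root-$n$ rate with $s=0$. The same argument shows that overlap is needed in Theorem 4.2. If fully specified mark densities are mutually singular, then $\rho=q$ throughout $\mathcal G_0$.

### 4.2 Attainment of the bound

**Theorem 4.3.** *Assume Conditions A and B, and let $\gamma\in(0,1/2)$. There is a threshold $\tau$, not depending on $s$ or $n$, with the following property. For each $s\in[0,1]$ there is $C_s$ such that, for all large $n$,*

$$
\sup_{P\in\mathcal R_0}P(|\hat\beta^\tau-\beta|>C_sn^{-1/2})\le\gamma,\qquad
\sup_{P\in\mathcal G_s}P\{|\hat\beta^\tau-\beta|>C_s\nu_n(s)\}\le\gamma.
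$$

Under Conditions A–C, the smallest error that can be guaranteed with probability $1-\gamma$ over $\mathcal U_s$ therefore has exact order $\nu_n(s)$. This holds for both $\beta$ and $\alpha_1-\alpha_2$.

To state the limit distribution, define $\xi(\Delta)$ to have blocks

$$
\xi_j(\Delta)=\Delta_j\{Z-\bar z_S(X,\beta_j)\}-\int_0^X\{Z-\bar z_S(t,\beta_j)\}e^{\beta_j^TZ}\lambda_{0Sj}(t)\,dt.
$$

The complete-data information $\Sigma=\operatorname{Cov}\xi(\Delta^0)$ is block diagonal, with blocks $\Sigma_j$. Let $\Sigma_A^*$ be the covariance of $\xi(\Delta^A)$ when the true $r$ and $\rho$ are used.

**Theorem 4.4.** *Assume Conditions A and B, fully specified working models, and $s>1/4$. Uniformly over $\mathcal U_s$, we have $\hat\Omega=O_P(1)$ and, for each fixed matrix $H$ of full row rank,*

$$
(H\hat\Omega H^T)^{-1/2}\,n^{1/2}H(\hat\beta^A-\beta)\ \xrightarrow{\ \mathcal D\ }\ N(0,I).
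$$

*Uniformly over $\mathcal R_s\cap\mathcal G_s$, we also have $\hat\Omega=\Sigma^{-1}\Sigma_A^*\Sigma^{-1}+o_P(1)$.*

The last matrix is the AIPW covariance in Theorem 4.4 of HSG.

## 5 Statistical inference for vaccine efficacy

Conditions A–C are assumed in this section, and $\gamma\in(0,1/2)$.

### 5.1 Confidence intervals

Suppose the working models are fully specified. For $s>1/4$, Theorem 4.4 gives Wald intervals for $\alpha_j$ and $\alpha_j-\alpha_{j'}$ whose coverage tends to $1-\gamma$ uniformly over $\mathcal U_s$. Transforming their endpoints gives intervals for $VE_j$ and for $(1-VE_j)/(1-VE_{j'})$.

For $s\le1/4$, no interval for $\alpha_1-\alpha_2$ has both uniform asymptotic coverage $1-\gamma$ and length uniformly $O_P(n^{-1/2})$. Its midpoint would contradict Theorem 4.2, applied with an error probability between $\gamma$ and $1/2$. Uniform doubly robust root-$n$ intervals thus exist if and only if $s>1/4$.

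### 5.2 Testing for a sieve effect

Consider tests of $H_{B0}:VE_1=\dots=VE_J$ that have level $\gamma$ over the null laws in $\mathcal U_s$. By Theorem 4.2, each has power below $1-\gamma$ at some law with $\alpha_1-\alpha_2\ge c_0\nu_n(s)$.

Conversely, reject when the range of the $\hat\alpha^\tau_j$ exceeds $2C_s\nu_n(s)$. By Theorem 4.3, for large $n$ this test has level $\gamma$, and has power at least $1-\gamma$ whenever the range of the $\alpha_j$ exceeds $4C_s\nu_n(s)$. So for $s>0$ the minimax separation rate is also $\nu_n(s)$.

For $s=0$, the last part of Theorem 4.2 shows that the power at the fixed alternative $\bar P$ is at most $\gamma$ for every $n$.

## 6 An example with two strains

Take one stratum, equal allocation, and censoring only at time 1. The all-cause hazard is $1$ under placebo and $1/2$ under vaccine. Viral load is high ($A=1$) or low ($A=-1$). The working sequencing probability is $1/2$. The working probability of a high load is $3/4$ for strain 1 and $1/4$ for strain 2.

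In the first scenario the mark model is correct and $VE_1=VE_2=50\%$. Divide $[0,1]$ into $N$ equal intervals with independent random signs $\zeta$. Within an interval, strain 1 causes a fraction $0.5+0.4\zeta$ of the cases in each arm. The sequencing probability is $0.5$ under placebo and $0.5+0.25\zeta-0.1A$ under vaccine. Averaging over $\zeta$ gives the following distribution for the record of a case.

| Arm | Strain 1, high | Strain 1, low | Strain 2, high | Strain 2, low | Missing, high | Missing, low |
|---|---|---|---|---|---|---|
| Placebo | 0.1875 | 0.0625 | 0.0625 | 0.1875 | 0.25 | 0.25 |
| Vaccine | 0.225 | 0.100 | 0.025 | 0.150 | 0.25 | 0.25 |

In the second scenario, hazards are constant, each case is sequenced with probability $1/2$, and records follow this table. The sequencing model is now correct. Strain 1 causes 50% of placebo cases and 65% of vaccine cases, so $VE_1=35\%$ and $VE_2=65\%$.

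Given that no two failures share an interval, the two scenarios produce the same distribution of data. Their total variation distance is therefore at most $n^2/(2N)$. The example needs fluctuations on the time scale $n^{-2}$. A Hölder condition limits their amplitude to order $n^{-2s}$, which explains the first line of (1).

## Appendix

Fix $M\ge2J+p$ and $0<\varepsilon\le1/(5K)$.

**Condition A**

- (A.1) $|Z|\le M$ and $|\beta_j|\le M$. For all $k,j,t,t'$, we have $1/M\le\lambda_{0kj}(t)\le M$ and $|\lambda_{0kj}(t)-\lambda_{0kj}(t')|\le M|t-t'|^s$.
- (A.2) $P(S=k,X=1)\ge\varepsilon$ and $\operatorname{Cov}(Z\mid S=k,X=1)\succeq\varepsilon I$ for all $k$.
- (A.3) $r_P\ge\varepsilon$.

**Condition B**

- (B.1) For all parameter values, $\varepsilon\le r(\cdot\,;\psi)\le1$ and $G\succeq\varepsilon I$ at every $(k,t,z)$.
- (B.2) The fitted models satisfy $d_r=O_P(n^{-1/2})$ uniformly over $\mathcal R_0$ and $d_g=O_P(n^{-1/2})$ uniformly over $\mathcal G_0$. Here, with the fits held fixed,
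$$
d_r^2=E\,\delta\{\hat r(W)-r_P(W)\}^2,\qquad d_g=\sup_{k,t,z}\sum_j\int|\hat g_j-g_{P,j}|\,da.
$$

Condition (B.2) is automatic for fully specified models. If the mark densities do not involve $(k,t,z)$, its second part asks for root-$n$ estimation of the labelled components of an ordinary finite mixture.

**Condition C.** The working models contain a function $r$ with $2\varepsilon\le r\le1-\varepsilon$, and densities $g_j(a)$ not involving $(k,t,z)$ with $\int\min(g_1,g_2)\,da>0$.

Below, $C$ denotes constants that do not depend on $n$ or on the law. All stochastic order terms are uniform over the class under discussion.

### A.1 The weighted estimating equation

Put $\mu_j=E(\Delta_j-\Delta_j^0\mid S,X,\delta,Z)$ and

$$
B(\Delta)=\max_j\sup_{|\beta'|\le2M}\big|E\,\mu_j\{Z-\bar z_S(X,\beta')\}\big|.
$$

The weights may depend on $n$ and on an independent sample, on which we condition.

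**Lemma 1.** *Assume Condition A and uniformly bounded weights.*

*(a) $|\hat\beta(\Delta)-\beta|\le CB(\Delta)+O_P(n^{-1/2})$.*

*(b) If $B(\Delta)=o(n^{-1/2})$ and $\max_jE|\mu_j|=o(1)$, then*

$$
\hat\beta(\Delta)-\beta=\Sigma^{-1}(\mathbb P_n-E)\xi(\Delta)+o_P(n^{-1/2}),
$$

*and the sandwich estimator equals $\Sigma^{-1}\operatorname{Cov}\{\xi(\Delta)\}\Sigma^{-1}+o_P(1)$.*

*Proof.* The functions $I(S=k)Y(t)e^{\beta'^TZ}Z^{\otimes d}$, $d=0,1,2$, form bounded classes with polynomial uniform covering numbers. So do the functions $\Delta_j\{Z-\bar z_S(X,\beta')\}$, which are Lipschitz in $\beta'$. For such a class, the expected supremum of $|\mathbb P_n-E|$ is at most $Cn^{-1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). By (A.2), $\bar y_k$ is bounded away from zero. Hence $\sup|\bar Z_k-\bar z_k|=O_P(n^{-1/2})$, and

$$
\sup_{\beta'}|U_j(\beta';\Delta)-u_j(\beta')|\le B(\Delta)+O_P(n^{-1/2}),
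$$

where $u_j(\beta')=E\Delta_j^0\{Z-\bar z_S(X,\beta')\}$.

Model (2) gives $u_j(\beta_j)=0$. The matrix $-\partial u_j/\partial\beta'$ is the expectation of $\Delta_j^0$ times the weighted covariance of $Z$ in the population risk set. Every risk set in stratum $k$ contains $\{S=k,X=1\}$, so Condition A bounds this matrix below by $I/C$. At $\beta_j$ it equals $\Sigma_j$. Since $\hat\beta_j$ minimizes $|U_j|$,

$$
|\hat\beta_j-\beta_j|\le C|u_j(\hat\beta_j)|\le2C\sup|U_j-u_j|.
$$

This proves (a).

For (b), suppress the argument $\beta_j$. Uniformly in $t$,

$$
\bar Z_k(t)-\bar z_k(t)=\frac{\mathbb P_nI(S=k)Y(t)e^{\beta_j^TZ}\{Z-\bar z_k(t)\}}{\bar y_k(t)}+O_P(n^{-1}).
$$

Up to $O_P(n^{-1})$, the term $\mathbb P_n\Delta_j(\bar Z_S-\bar z_S)(X)$ is therefore a V-statistic with bounded kernel

$$
\Delta_{ij}I(S_{i'}=S_i)Y_{i'}(X_i)e^{\beta_j^TZ_{i'}}\{Z_{i'}-\bar z_{S_i}(X_i)\}/\bar y_{S_i}(X_i).
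$$

This kernel has mean zero over subject $i'$. By Hoeffding's decomposition, we may replace it by its expectation over subject $i$, with error $O_P(n^{-1})$. That expectation is the integral in $\xi_j$, plus a mean-zero function bounded by $CE|\mu_j|$. Since $|E\xi_j|\le B(\Delta)$, we obtain

$$
U_j(\beta_j;\Delta)=(\mathbb P_n-E)\xi_j+o_P(n^{-1/2}).
$$

The uniform bounds above and $E|\mu_j|\to0$ give $-\partial U_j/\partial\beta'=\Sigma_j+o_P(1)$ on shrinking neighbourhoods of $\beta_j$. By (a), with probability tending to one $\hat\beta_j$ is an interior minimizer at which this derivative is invertible, and hence is a root. Taylor expansion gives the stated representation.

The same bounds show that $\hat\Lambda_{kj}(t)$ and $\int_0^t\bar Z_k\,d\hat\Lambda_{kj}$ approach $\int_0^t\lambda_{0kj}$ and $\int_0^t\bar z_k\lambda_{0kj}$, uniformly in $t$. Thus the residuals (6) satisfy $\max_i|\hat\xi_i-\xi_i|=o_P(1)$. The $\xi_i$ are bounded, so the sandwich estimator is consistent. ∎

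*Proof of Theorem 4.1.* On $\mathcal R_0$, missingness at random gives $B(\Delta^r)\le Cd_r$. On $\mathcal G_0$, identity (4) and the bound $|\hat h|\le1/\varepsilon$ give $B(\Delta^g)\le Cd_g$. Apply Lemma 1(a). ∎

### A.2 Proof of Theorem 4.2

Take $r$ and $g$ from Condition C. In all laws below, $S$ is uniform, $Z$ is uniform on $\{0,1\}^p$ and independent of $S$, $C^*=1$, and the all-cause hazard is $2^{-z_1}$. Then (A.2) holds, and the laws differ only in the distribution of $(V,A,R)$ given a failure and $(S,T,Z)$. Put

$$
\sigma=(1,-1,0,\dots,0),\qquad\bar g=J^{-1}\sum_jg_j,\qquad\kappa=q_1-q_2.
$$

If $s>1/4$, let $P_x$ have strain probabilities $(1+z_1x\sigma_j)/J$, mark densities $g_j$ and sequencing probability $r$. The chi-squared divergence of $P_x$ from $P_0$ is at most $x^2$, and $\alpha_1-\alpha_2\ge2x$ under $P_x$. Take $\bar P=P_x$ with $x$ a small multiple of $n^{-1/2}$, and take $P_0$ as the single null law. In Steps 1–4, assume $s\le1/4$.

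*Step 1: laws with a correct mark model.* Choose the levels as follows.

- If $s<1/4$, let $\bar L=\lceil\log_2n^2\rceil$ and $\mathcal L=\{\bar L\}$.
- If $s=1/4$, let $\bar L=\lceil\log_2(n^2\log n)\rceil$ and $\mathcal L=\{l\in\mathbb Z:\bar L/2\le l\le\bar L\}$.

For a small $\eta>0$, put $b_l=\eta2^{-ls}$ and $c_l=\eta2^{(l-\bar L)/4}$. For $l\in\mathcal L$ we have $b_l\le c_l$ and $2^{-l}\le1/n$.

Choose an infinitely differentiable $w\ge0$, supported on $[-1,1]$, with $\sum_{i\in\mathbb Z}w(u-i)^2=1$. For independent uniform signs $\zeta_{li}$, define

$$
\zeta_l(t)=\sum_i\zeta_{li}w(2^lt-i),\qquad b(t)=\sum_{l\in\mathcal L}b_l\zeta_l(t),\qquad c(t)=\sum_{l\in\mathcal L}c_l\zeta_l(t).
$$

Then $|b|,|c|\le C\eta$. At every $t$, both functions have mean zero, and

$$
E\,b(t)c(t)=x,\qquad\text{where }x=\sum_{l\in\mathcal L}b_lc_l\asymp\eta^2\nu_n(s).\tag{7}
$$

Indeed, $x=\eta^22^{-\bar Ls}$ for $s<1/4$, and $x=\eta^2|\mathcal L|2^{-\bar L/4}$ for $s=1/4$. Also,

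$$
|b(t)-b(t')|\le C\eta\sum_{l\in\mathcal L}2^{-ls}\min(1,2^l|t-t'|)\le C\eta|t-t'|^s.
$$

Let $P_\zeta$ have mark densities $g_j$, and

$$
\lambda_{kj}(t\mid z)=2^{-z_1}\frac{1+\sigma_jb(t)}J,\qquad r_{P_\zeta}(W)=r(W)\big[1+Z_1\{c(T)-x\kappa(A)\}\big].
$$

For small $\eta$, every $P_\zeta$ belongs to $\mathcal G_s$ and has $\alpha_j=-\log2$ for all $j$.

*Step 2: their average has a correct sequencing model.* Given a failure and $(S,T,Z)$, the densities of a sequenced record with strain $j$ and of an unsequenced record are

$$
\frac{rg_j}J(1+\sigma_jb)\{1+z_1(c-x\kappa)\},\qquad
\bar g(1+\kappa b)\{1-r-rz_1(c-x\kappa)\}.\tag{8}
$$

By (7), their averages over the signs are

$$
\frac{rg_j}J\{1+z_1x(\sigma_j-\kappa)\},\qquad\bar g(1-r).\tag{9}
$$

Let $\bar P$ have sequencing probability $r$, and let $(V,A)$ have conditional density $g_j\{1+z_1x(\sigma_j-\kappa)\}/J$. These densities sum over $j$ to $\bar g$, so the observed-data densities of $\bar P$ are exactly (9).

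The law $\bar P$ satisfies (2) with baseline hazards $1/J$ and

$$
\alpha_j=-\log2+\log(1+xd_j),\qquad d_j=\sigma_j-\int\kappa g_j\,da.
$$

We have $|\kappa|\le1$, with strict inequality where $g_1$ and $g_2$ are both positive. Condition C therefore gives $d_1>0>d_2$. For small $\eta$, it follows that $\bar P\in\mathcal R_s$ and $\alpha_1-\alpha_2\ge x/C$.

*Step 3: covariance of the likelihood ratios.* By (8), (9) and $1-r\ge\varepsilon$, the likelihood ratio for one observation $O$ is $dP_\zeta/d\bar P=1+\ell_\zeta$, where

$$
\ell_\zeta(O)=\delta\big[a_1(O)b(T)+a_2(O)c(T)+a_3(O)\{b(T)c(T)-x\}\big].
$$

The functions $a_1,a_2,a_3$ are bounded and do not depend on the signs. Put

$$
\Gamma(t,t')=E\,c(t)c(t')\le\sum_{l\in\mathcal L}c_l^2\,I(|t-t'|<2^{1-l}).
$$

The coefficients of the signs in $b(t)$ are nonnegative and no larger than those in $c(t)$. Hence $E\,b(t)b(t')$ and $E\,b(t)c(t')$ lie in $[0,\Gamma(t,t')]$. Expanding in the signs shows that the covariance of $b(t)c(t)$ and $b(t')c(t')$ lies in $[0,2\Gamma(t,t')^2]$. Moments of odd degree vanish, and $\Gamma$ is bounded. Therefore

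$$
|E_\zeta\,\ell_\zeta(O)\ell_\zeta(O')|\le C\delta\delta'\,\Gamma(T,T').\tag{10}
$$

Moreover,

$$
\iint\Gamma^2\le4\sum_{l,l'\in\mathcal L}c_l^2c_{l'}^22^{-\max(l,l')}
=4\eta^42^{-\bar L}\sum_{l,l'\in\mathcal L}2^{-|l-l'|/2}\le C\eta^4|\mathcal L|2^{-\bar L}.\tag{11}
$$

*Step 4: distance between the samples.* Let $\zeta'$ be an independent copy of $\zeta$. Partition $[0,1]$ into dyadic intervals $Q$ of level $\min\mathcal L$, and put

$$
F_Q=E_{\bar P}\{\ell_\zeta\ell_{\zeta'}I(T\in Q)\}.
$$

As a function of the signs, $F_Q$ has mean zero and satisfies $|F_Q|\le C/n$. It involves only signs whose nodes $i2^{-l}$ lie in the closure of $Q$. The even-numbered $F_Q$ are thus independent, and so are the odd-numbered ones. By Fubini's theorem and (10),

$$
\sum_QEF_Q^2\le E_{\bar P\otimes\bar P}\big[\{E_\zeta\ell_\zeta(O)\ell_\zeta(O')\}^2\big]\le C\iint\Gamma^2.
$$

Since $nF_Q$ is bounded and centred, $Ee^{2nF_Q}\le\exp(Cn^2EF_Q^2)$. Applying Cauchy–Schwarz to the even and odd sums, and then (11), gives

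$$
\begin{aligned}
1+\chi^2(E_\zeta P_\zeta^n,\bar P^n)&=E\Big(1+\sum_QF_Q\Big)^n\le E\exp\Big(n\sum_QF_Q\Big)\\
&\le\prod_Q(Ee^{2nF_Q})^{1/2}\le\exp(C\eta^4n^2|\mathcal L|2^{-\bar L}).
\end{aligned}\tag{12}
$$

The choice of $\bar L$ bounds the last expression by $\exp(C\eta^4)$, with $C$ independent of small $\eta$. Total variation distance is at most $\sqrt{\chi^2}/2$, so a small $\eta$ makes it less than $1-2\gamma$.

When $s=0$, we have $x=\eta^2$, and $\bar P$ depends on neither $n$ nor $\bar L$. Letting $\bar L\to\infty$ in (12), with $n$ fixed, makes the distance tend to zero.

*Step 5: estimation.* For any $s$, suppose that $\hat d$ violated the stated bound. The event $\{\hat d\ge c_0\nu_n(s)/2\}$ would have probability at most $\gamma$ under every null law and at least $1-\gamma$ under $\bar P$. This contradicts the bound on the distance. ∎

### A.3 The specification test

Condition on the fitted models. The reproducing kernel Hilbert space of $\exp(-|y-y'|)$ on $\mathbb R^{p+J}$ is the Sobolev space of order $(p+J+1)/2$, with an equivalent norm (Wendland, 2005, Chapter 10). Let $\mathcal H$ be the direct sum of $K$ copies of this space. Let $\phi_i\in\mathcal H$ equal $\exp(-|\cdot-y_i|)$ in position $S_i$ and zero elsewhere, so that $\|\phi_i\|_{\mathcal H}=1$.

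The observed failure times have a bounded subdensity, and $e$ is bounded. Hence $E\{e\phi\,I(X\in dt)\}=m(t)\,dt$ for a bounded $\mathcal H$-valued function $m$. Write $\|\cdot\|$ for the $L^2[0,1]$ norm and $\Pi_l$ for averaging over the dyadic intervals of level $l$. Then

$$
D_l:=E\hat D_l=\|\Pi_lm\|^2\le\|m\|^2\le Cd_r^2.\tag{13}
$$

The last inequality follows from $E(e\mid\delta=1,W)=r_P/\hat r-1$ and Jensen's inequality.

**Lemma 2.** *Under Conditions A and (B.1), there is an event of probability at least $1-C/\tau$ on which both statements below hold.*

*(a) If $d_r^2\le\tau/(Cn)$, the test accepts.*

*(b) If the test accepts, then (5) holds with $D_l$ in place of $\hat D_l$ and $3\tau$ in place of $\tau$.*

*Proof.* For nonnegative coefficients $a_l$, the sum $\hat F=\sum a_l\hat D_l$ is a U-statistic with mean $F=\sum a_lD_l$. The conditional expectation of its kernel given one subject is $\langle e\phi,\sum a_l\Pi_lm(X)\rangle$. Its second moment is at most $C(\sum a_l)F$, by Cauchy–Schwarz. The second moment of the kernel itself is at most $C\sum_{l,l'}a_la_{l'}2^{\min(l,l')}$.

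Hoeffding's variance formula now gives, for each of the $L+2$ statistics in (5),

$$
\operatorname{Var}\hat F\le C(F/n+v^2/n^2).
$$

Here $(v,\omega)=(2^{l/2},\omega_l)$ for $\hat D_l$, and $(v,\omega)=(\sqrt{L+1},1)$ for the weighted sum. By Chebyshev's inequality,

$$
P\Big(|\hat F-F|>\frac F2+\frac{\tau\omega v}{2n}\Big)\le\frac C{\tau\omega v}+\frac C{\tau^2\omega^2}.
$$

These probabilities sum to at most $C/\tau$, because $\sum_l2^{-l/2}$ and $\sum_l\omega_l^{-2}$ are bounded.

Outside these events, $\hat F\le\tau\omega v/n$ implies $F\le3\tau\omega v/n$, which is (b). Also, $F\le\tau/(3n)$ implies $\hat F\le\tau\omega v/n$. Together with (13), this gives (a). ∎

For any square-integrable $f:[0,1]\to\mathcal H$, write

$$
f=\Pi_0f+\sum_{l=1}^L(\Pi_l-\Pi_{l-1})f+(f-\Pi_Lf).
$$

Since $E\,e\langle\phi,f(X)\rangle=\int\langle m,f\rangle\,dt$, Cauchy–Schwarz gives

$$
|E\,e\langle\phi,f(X)\rangle|\le D_0^{1/2}\|f\|+\sum_{l=1}^LD_l^{1/2}\|f-\Pi_{l-1}f\|+C\|f-\Pi_Lf\|.\tag{14}
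$$

**Lemma 3.** *Under Conditions A and (B.1), for $P\in\mathcal G_s$ with $0<s\le1/2$,*

$$
B(\Delta^r)\le C\Big(\sum_{l=0}^L2^{-ls}D_l^{1/2}+2^{-Ls}+d_g\Big).
$$

*Proof.* Fix $j$, $\beta'$ and a coordinate $d$ of $Z$. By missingness at random, the quantity to be bounded is

$$
E\big[e\,\rho_j(W)\{Z_d-\bar z_{S,d}(X,\beta')\}\big].\tag{15}
$$

For $u\in[1/M,M]^J$, $\max_{j'}|\beta_{j'}|\le2M$ and $|v|\le M$, define a function of $y=(z,q)$ by

$$
\Phi_{u,\beta,v}(y)=\chi(y)(z_d-v)\frac{u_je^{\beta_j^Tz}q_j}{\sum_{j'}u_{j'}e^{\beta_{j'}^Tz}q_{j'}}.
$$

Here $\chi$ is a fixed smooth cutoff equal to one on the product of $\{|z|\le M\}$ and the probability simplex. Its support is a compact neighbourhood on which the denominator is uniformly positive. Derivatives of every order in $(y,u,\beta,v)$ are bounded. So $(u,\beta,v)\mapsto\Phi_{u,\beta,v}$ is bounded and Lipschitz into the Sobolev space.

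Let $f(t)\in\mathcal H$ have $k$th component $\Phi_{u,\beta,v}$, with the true $\beta$, $u=(\lambda_{0kj'}(t))_{j'}$ and $v=\bar z_{k,d}(t,\beta')$. By (3), expression (15) would equal $E\,e\langle\phi,f(X)\rangle$ if $\hat q$ were the true $q$. The mark density among cases is at most $\sum_jg_{P,j}$, and

$$
\Big(\sum_jg_{P,j}\Big)|\hat q-q|_1\le2|\hat g-g_P|_1.
$$

Hence using $\hat q$ changes (15) by at most $Cd_g$.

The baseline hazards satisfy $\|\lambda_{0kj'}-\Pi_l\lambda_{0kj'}\|\le M2^{-ls}$. The function $\bar z_k(\cdot,\beta')$ is a ratio of functions of bounded variation whose denominator is bounded below. It therefore has bounded variation, and $\|\bar z_k-\Pi_l\bar z_k\|\le C2^{-l/2}$. Substituting these step functions in $\Phi$ gives a step-function approximation to $f$. Since $\Pi_lf$ is the best such approximation,

$$
\|f-\Pi_lf\|\le C2^{-ls}.\tag{16}
$$

Now apply (14). The constants do not depend on $j$, $\beta'$ or $d$. ∎

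### A.4 Proof of Theorem 4.3

By Lemma 2(a) and (B.2), we can choose $\tau$ so that, for large $n$, the test accepts with probability at least $1-\gamma/2$ throughout $\mathcal R_0$. We also take $\tau$ large enough that the event in Lemma 2 has probability at least $1-\gamma/2$. This choice does not involve $s$. Theorem 4.1 now gives the first assertion.

For the second, the case $s=0$ is immediate because the estimators are bounded. Since $\mathcal G_s\subset\mathcal G_{1/2}$ for $s>1/2$, assume $0<s\le1/2$. If the test rejects, the estimator is $\hat\beta^g$, whose error is $O_P(n^{-1/2})$.

If the test accepts, then on the event of Lemma 2,

$$
\sum_{l=0}^L2^{-ls}D_l^{1/2}\le Cn^{-1/2}\sum_{l=0}^L\omega_l^{1/2}2^{l(1/4-s)}.
$$

For $s>1/4$, the bound $\omega_l\le1+l$ makes this $O(n^{-1/2})$. For $s<1/4$, the bound $\omega_l\le1+L-l$ makes it $O(n^{-1/2}2^{L(1/4-s)})=O(n^{-2s})$. For $s=1/4$, use the last statistic in (5) instead:

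$$
\sum_{l=0}^L2^{-l/4}D_l^{1/2}\le(L+1)^{1/2}\Big(\sum_{l=0}^L2^{-l/2}D_l\Big)^{1/2}\le Cn^{-1/2}(L+1)^{3/4}.
$$

In all cases $2^{-Ls}\le n^{-2s}\le\nu_n(s)$. Lemmas 3 and 1(a), with (B.2), bound the error of $\hat\beta^r$ by $C\nu_n(s)+O_P(n^{-1/2})$ on this event. A sufficiently large $C_s$ makes the total error probability at most $\gamma$. ∎

### A.5 Proof of Theorem 4.4

We may assume $1/4<s\le1/2$. We first show that, with probability tending to one, the pilot sample selects weights that satisfy the hypotheses of Lemma 1(b).

On $\mathcal R_s$ we have $d_r=0$, so the test accepts with probability at least $1-C/\log n$. The weights $\Delta^A$ then have $\mu_j=0$, whatever $\tilde\rho$ is. On $\mathcal G_s$, the weights $\Delta^g$ have $\mu_j=0$ by (4). It remains to treat acceptance under $\mathcal G_s$.

Under $\mathcal G_s$, Lemma 1(a) and the uniform bounds in its proof show that $\tilde\beta$ and the pilot $\hat\Lambda_{kj}$ have errors $O_P(n_0^{-1/2})$, uniformly in $t$. Since $2^{l_0}n_0^{-1/2}=o(2^{-l_0s})$, with probability tending to one

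$$
|\tilde\beta-\beta|+\max_{k,j}\sup_t|\tilde\lambda_{kj}(t)-\lambda_{0kj}(t)|\le C2^{-l_0s}.\tag{17}
$$

Thus $\sup|\tilde\rho-\rho|\to0$. Moreover,

$$
E(\Delta_j^A-\Delta_j^0\mid\delta=1,W)=(r_P/r-1)(\rho_j-\tilde\rho_j),
$$

so $E|\mu_j|\to0$.

Define $\tilde f$ as $f$ was defined in Lemma 3, using $(\tilde\lambda,\tilde\beta)$. The components of the bias are $E\,e\langle\phi,(f-\tilde f)(X)\rangle$. By (17), $\|f-\tilde f\|\le C2^{-l_0s}$. Because $\tilde\lambda$ is a step function of level $l_0$, bound (16) also holds for $\tilde f$ when $l\ge l_0$. Apply (14) to $f-\tilde f$, with $L=\lceil2\log_2n_0\rceil$. On acceptance, Lemma 2(b) gives, with probability tending to one,

$$
\begin{aligned}
B(\Delta^A)&\le C\Big(\frac{\log n}{n_0}\Big)^{1/2}\sum_{l\ge0}(1+l)^{1/2}2^{l/4-s\max(l,l_0)}+Cn_0^{-2s}\\
&\le Cn^{-1/2}(\log n)^{3/2}n^{-(s-1/4)/5}+Cn_0^{-2s}=o(n^{-1/2}).
\end{aligned}
$$

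Lemma 1(b) therefore applies conditionally on the pilot sample.

Next we bound $\operatorname{Cov}\xi(\Delta)$ below. In the first two cases, $\Delta-\Delta^0$ has mean zero given $(S,X,\delta,Z,\delta V)$, so $\operatorname{Cov}\xi(\Delta)\succeq\Sigma$.

In the third case, put $\xi^0=\xi(\Delta^0)$ and $\xi'=E(\xi^0\mid S,X,\delta,Z,\delta A)$. Up to a uniformly vanishing error, $\xi(\Delta^A)$ equals $\xi'+\delta(R/r)(\xi^0-\xi')$. The covariance of this vector is

$$
\operatorname{Cov}\xi'+E\{\delta(r_P/r^2)(\xi^0-\xi')^{\otimes2}\}\succeq\varepsilon\Sigma.
$$

The influence functions are thus bounded and have uniformly nonsingular covariances. Lindeberg's theorem applies along every sequence of laws, conditionally on pilot samples in the events above. Sandwich consistency and $n_0/n\to0$ give the uniform normal limit and $\hat\Omega=O_P(1)$.

Finally, on $\mathcal R_s\cap\mathcal G_s$ the test accepts and (17) holds with probability tending to one. Hence $\operatorname{Cov}\xi(\Delta)=\Sigma_A^*+o_P(1)$. ∎
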